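# Short Proof of Asymptotic Normality for Subsample Estimators in the Gaussian Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

For the Gaussian linear model, Lee, Schifano and Wang derived A-optimal subsampling probabilities from the joint asymptotic normality of the weighted subsample estimators of the coefficients and the error standard deviation. A short proof of that limit theorem is given. The two estimators together are one smooth function of the weighted Gram matrix of covariates and full data residuals, and the original moment assumption is exactly a Lyapunov condition for this matrix. One central limit theorem and one derivative therefore suffice. For independent and identically distributed covariates that span the covariate space, no assumption is added, and the standardized form of the theorem is also obtained. For other designs, the inverse of the covariate second moment matrix is assumed bounded in probability, and an example shows that this condition cannot be omitted. The same authors' error bound for fast approximation of the subsampling probabilities is also reproved, under their eigenvalue condition, without matrix perturbation estimates.

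Keywords: Asymptotic normality, Gram matrix, Massive data, Optimal subsampling.

## 1. Introduction

When a dataset is too large for convenient model fitting, the model can be fitted to a weighted random subsample. Optimal subsampling chooses the sampling probabilities to minimize an asymptotic variance, so each such method rests on a limit theorem for general, data-dependent probabilities.

For linear regression coefficients, such theorems were given by Zhu et al. [12] and Ma et al. [6]. Wang et al. [9] treated logistic regression, and Ai et al. [2] treated generalized linear models (GLMs) with known dispersion. Wang et al. [10] covered general concave objective functions, assuming a compact parameter set and probabilities bounded below by a multiple of the uniform probability. Lee et al. [5, Theorem 1] obtained the joint limit for the coefficients and the error standard deviation in the Gaussian linear model, under weighted moment conditions that allow much smaller probabilities. Their proof splits the estimation error into an inverse matrix, a score and a remainder, and analyzes each part separately.

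In this paper, we prove their theorem without that decomposition. We append the full data residual to each covariate vector and form the weighted Gram matrix of the subsample. This matrix is an average of conditionally independent terms, and it determines both estimators. Its mean is block diagonal, so the required derivative can be read off at once.

The tools are classical. Linearizing a smooth function of weighted means is standard in survey sampling [e.g., 4], and Ting and Brochu [7] applied the functional delta method to subsampling with bounded weights. The closest approach is that of Wang et al. [11]. They derive limits for sketched regression coefficients from the normality of quadratic forms, and they use subsequences to avoid convergence assumptions on the data. Our contribution is to show that, with the right matrix, these ideas give the joint theorem of [5] directly from its moment assumption.

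Section 2 states the limit theorem, compares the two proofs, and recovers the optimal probabilities. Section 3 treats the approximation bound of [5], and Section 4 concludes. Complete proofs are in the appendices. Theorems 1–3 are numbered as in [5].

## 2. Model and Optimal Subsampling Probabilities

Let the full data $\mathcal D_N=\{(\mathbf x_i,y_i):i=1,\dots,N\}$ satisfy

$$y_i=\boldsymbol\beta^{\mathrm T}\mathbf x_i+\varepsilon_i. \tag{1}$$

Here $\mathbf x_i\in\mathbb R^p$ has first entry one and $p$ is fixed. Given the covariates, the errors are independent $N(0,\sigma^2)$ with $\sigma>0$. We make $n$ draws with replacement, using positive probabilities $\pi_1,\dots,\pi_N$ that may depend on $\mathcal D_N$. A star marks a sampled quantity, and $\mathbf E^*$ and $\operatorname{Cov}^*$ are conditional on $\mathcal D_N$. Norms are Euclidean for vectors and Frobenius for matrices. The inverse of a singular matrix is assigned infinite norm.

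### 2.1. Asymptotic distribution of the subsample estimator

Let $\hat{\boldsymbol\theta}=(\hat{\boldsymbol\beta}^{\mathrm T},\hat\sigma)^{\mathrm T}$ be the full data maximum likelihood estimator. Its residuals are $e_i=y_i-\hat{\boldsymbol\beta}^{\mathrm T}\mathbf x_i$, and $\hat\sigma^2=N^{-1}\sum_i e_i^2$. The subsample estimator $\tilde{\boldsymbol\theta}=(\tilde{\boldsymbol\beta}^{\mathrm T},\tilde\sigma)^{\mathrm T}$ maximizes the Gaussian log-likelihood with weights $1/\pi_k^*$, that is,

$$\tilde{\boldsymbol\beta}=\arg\min_{\mathbf b}\sum_{k=1}^n\frac{(y_k^*-\mathbf b^{\mathrm T}\mathbf x_k^*)^2}{\pi_k^*},\qquad
\tilde\sigma^2=\frac{\sum_{k}(y_k^*-\tilde{\boldsymbol\beta}^{\mathrm T}\mathbf x_k^*)^2/\pi_k^*}{\sum_{k}1/\pi_k^*}. \tag{2}$$

Ties may be broken arbitrarily. With $\mathbf X=[\mathbf x_1,\dots,\mathbf x_N]^{\mathrm T}$ and $\mathbf A=\mathbf X^{\mathrm T}\mathbf X/N$, put

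$$\boldsymbol\psi_i=\begin{pmatrix}e_i\mathbf x_i\\ e_i^2-\hat\sigma^2\end{pmatrix},\quad
\mathbf M=\begin{bmatrix}\mathbf A&\mathbf 0\\ \mathbf 0&2\hat\sigma\end{bmatrix},\quad
\mathbf V^c=\frac1{nN^2}\sum_{i=1}^N\frac{\boldsymbol\psi_i\boldsymbol\psi_i^{\mathrm T}}{\pi_i},\quad
\mathbf V=\mathbf M^{-1}\mathbf V^c\mathbf M^{-1}.$$

These are the estimator and covariance in (A.1) and (A.7) of [5]. The theorem statement there misprints $\hat\sigma^2$ as $\hat\sigma$ in the off-diagonal blocks of $\mathbf V^c$. The assumptions of [5] are the following.

**Assumption 1.** *$N^{-2}\sum_{i}\pi_i^{-1}(\|\mathbf x_i\|^4+e_i^4)=O_P(1)$.*

**Assumption 2.** *For some $\delta>0$, $N^{-(2+\delta)}\sum_{i}\pi_i^{-(1+\delta)}(\|\mathbf x_i\|^{2(2+\delta)}+|e_i|^{2(2+\delta)})=O_P(1)$.*

They bound, respectively, the conditional moments of orders $2$ and $2+\delta$ of $\|\mathbf x_1^*\|^2/(N\pi_1^*)$ and $e_1^{*2}/(N\pi_1^*)$. Hence Assumption 2 implies Assumption 1, and we use only Assumption 2.

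We call the design *random* if the $\mathbf x_i$ are independent and identically distributed (i.i.d.) from a fixed distribution not concentrated on a proper linear subspace. The last requirement costs nothing, since otherwise $\mathbf A$ is singular and $\mathbf V$ is undefined. Every random design satisfies

$$\|\mathbf A^{-1}\|=O_P(1). \tag{3}$$

Indeed, $\|\mathbf x_i\|\ge1$ gives $\mathbf A\succeq N^{-1}\sum_i\mathbf x_i\mathbf x_i^{\mathrm T}/\|\mathbf x_i\|^2$, and this average has a positive definite limit by the law of large numbers.

The conclusion in [5] is written as $\tilde{\boldsymbol\theta}-\hat{\boldsymbol\theta}\to N(\mathbf 0,\mathbf V)$, conditionally on $\mathcal D_N$ in probability. Since $\mathbf V$ varies with the data and shrinks with $n$, we compare the two laws after multiplying by $\sqrt n$. Write $\mathcal L$ for the law of a random vector. Let $d(P,Q)$ be the supremum of $|\int f\,dP-\int f\,dQ|$ over all 1-Lipschitz $f$ with $|f|\le1$. This distance metrizes convergence in distribution.

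**Theorem 1.** *Under model (1) and Assumption 2, suppose that the design is random or, more generally, satisfies (3). Then, as $n,N\to\infty$,*

$$d\Big(\mathcal L\{\sqrt n(\tilde{\boldsymbol\theta}-\hat{\boldsymbol\theta})\mid\mathcal D_N\},\ N(\mathbf 0,n\mathbf V)\Big)\longrightarrow0\quad\text{in probability}. \tag{4}$$

No relation between $n$ and $N$ is required, and $n\mathbf V$ need not converge or be invertible. For a random design, the error can also be standardized. This needs a lower bound on $n\mathbf V$, which is not addressed in [5].

**Corollary 1.** *Under model (1) and Assumption 2, a random design satisfies $\|(n\mathbf V)^{-1}\|=O_P(1)$ and, as $n,N\to\infty$,*

$$d\Big(\mathcal L\{\mathbf V^{-1/2}(\tilde{\boldsymbol\theta}-\hat{\boldsymbol\theta})\mid\mathcal D_N\},\ N(\mathbf 0,\mathbf I)\Big)\longrightarrow0\quad\text{in probability}. \tag{5}$$

*For any other design covered by Theorem 1, (5) holds provided that $\|(n\mathbf V)^{-1}\|=O_P(1)$.*

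**Remark 1.** Lee et al. [5] discuss their assumptions in terms of a covariate distribution and list no design condition. If arbitrary fixed designs are allowed, (3) cannot be omitted. Take $\mathbf x_i=(1,I(i\le2))^{\mathrm T}$, $\pi_i=1/N$ and $n=N$. Assumptions 1 and 2 hold, because the covariates are bounded and the residuals are centered Gaussian with variance at most $\sigma^2$.

For $\mathbf u=(1,1,0)^{\mathrm T}$ we have $\mathbf u^{\mathrm T}\hat{\boldsymbol\theta}=(y_1+y_2)/2$ and $\mathbf u^{\mathrm T}\mathbf V\mathbf u=e_1^2/2$, where $e_1=(\varepsilon_1-\varepsilon_2)/2$ does not depend on $N$. With probability tending to $\exp(-1)-\exp(-2)$, observation 1 is drawn and observation 2 is not. In that case $\mathbf u^{\mathrm T}(\tilde{\boldsymbol\theta}-\hat{\boldsymbol\theta})=e_1$. The conditional law thus keeps an atom $\sqrt2$ standard deviations from zero, and the normal approximation fails.

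**Remark 2.** Table 1 compares Appendix A with the original proof. Both use a central limit theorem and the delta method. The original uses the delta method only at the end, to take a square root. Applying it to the whole estimator makes the intermediate estimates unnecessary.

Table 1: Steps in the two proofs of Theorem 1. Equation numbers refer to [5].

| Step in [5] | In this paper |
|---|---|
| Decomposition with a remainder, (A.1) | One function and its derivative |
| Law of large numbers for the weighted design, (A.2)–(A.5) | No separate step |
| Three score covariance bounds and a Lindeberg estimate, (A.6)–(A.13) | One moment identity |
| Central limit theorem for the score, (A.14) | Central limit theorem for the Gram matrix |
| Consistency of $\tilde{\boldsymbol\beta}$, (A.15)–(A.18) | Not needed |
| Remainder and inverse matrix estimates, (A.19)–(A.20) | Not needed |
| Slutsky's theorem, then the delta method | Delta method |

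### 2.2. Optimal subsampling probability

For completeness, we recover the probabilities that Theorem 1 was designed to justify. The argument is that of [5], with the Cauchy–Schwarz inequality written as an identity.

**Theorem 2.** *If $\mathbf A$ is invertible and $\hat\sigma>0$, then $\operatorname{tr}(\mathbf V)$ is uniquely minimized by $\pi_i=a_i/\sum_j a_j$, where*

$$a_i=\sqrt{e_i^2\|(\mathbf X^{\mathrm T}\mathbf X)^{-1}\mathbf x_i\|^2+(e_i^2-\hat\sigma^2)^2/(4N^2\hat\sigma^2)}.$$

## 3. Error Bound for Fast Approximation of Subsampling Probability

For GLMs, the A-optimal probabilities involve lengths $\|\mathbf M_G^{-1}\mathbf v\|$, where $\mathbf M_G$ is a $p\times p$ information matrix and $\mathbf v$ is a scaled covariate vector. Lee et al. [5] replace this length by $\|\mathbf T_2\widehat{\mathbf M}_G^{-1}\mathbf v\|$, where $\widehat{\mathbf M}_G$ is computed from sampled rows. The $r_2\times p$ matrix $\mathbf T_2$ is independent of everything else. Its entries are independent, equal to $\pm\sqrt{3/r_2}$ with probability $1/6$ each, and zero otherwise. We condition on all quantities except $\mathbf T_2$.

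**Theorem 3.** *Let $\mathbf M_G$ and $\widehat{\mathbf M}_G$ be positive definite, with $\lambda_{\min}(\widehat{\mathbf M}_G)\ge\gamma\lambda_{\min}(\mathbf M_G)$ for some $\gamma\in(0,1]$. Fix $\mathbf v$ and put $K=\|\mathbf v\|/\{\gamma\lambda_{\min}(\mathbf M_G)\}$. If $\nu\in(0,1/3)$, $\epsilon\in(0,1/2]$ and $r_2\ge6\epsilon^{-2}\log(1/\nu)$, then with probability at least $1-\nu$,*

$$\Big|\|\mathbf M_G^{-1}\mathbf v\|-\|\mathbf T_2\widehat{\mathbf M}_G^{-1}\mathbf v\|\Big|\le(1+\epsilon)K, \tag{6}$$

*and, when $r_2=p$,*

$$\|\mathbf M_G^{-1}\mathbf v-\mathbf T_2\widehat{\mathbf M}_G^{-1}\mathbf v\|\le(2+\epsilon)K\le(1+\epsilon)\sqrt p\,K. \tag{7}$$

The bound in [5, Theorem 3] is $(1+\epsilon)\sqrt p\,K$ plus a nonnegative term, and it assumes a lower bound on $r_2$ at least as large as ours. It is stated for the vector difference, which is defined only when $r_2=p$, so (7) implies it. Inequality (6) covers the lengths used by the algorithm, without requiring $r_2=p$. Neither these bounds nor the original one tend to zero as the sketch sizes grow.

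## 4. Conclusion

We derived the joint limit theorem of Lee et al. [5] from a central limit theorem for a single Gram matrix. Their second moment assumption suffices for random designs, and for other designs satisfying (3). In the proof of Theorem 1, Gaussian errors serve only to keep $\hat\sigma$ away from zero. Conclusion (4) therefore holds for any data with an intercept that satisfy Assumption 2, (3) and $1/\hat\sigma=O_P(1)$. The compactness step requires fixed $p$, so a growing number of covariates would need a quantitative argument.

## Appendix A. Proof of Theorem 1

We use Lyapunov's central limit theorem in the following form, a special case of [8, Proposition 2.27]. For each $n$, take $n$ i.i.d. vectors of fixed dimension. Suppose that their $(2+\delta)$th moments are bounded in $n$ and their covariance converges to a possibly singular $\boldsymbol\Gamma$. Then $\sqrt n$ times their centered average converges in distribution to $N(\mathbf 0,\boldsymbol\Gamma)$. Matrices are treated as vectors of their entries.

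*The matrix.* Put

$$\mathbf z_i=\begin{pmatrix}\mathbf x_i\\ e_i\end{pmatrix},\qquad
\mathbf Z_k=\frac{\mathbf z_k^*\mathbf z_k^{*\mathrm T}}{N\pi_k^*},\qquad
\widetilde{\mathbf G}=\frac1n\sum_{k=1}^n\mathbf Z_k.$$

Given $\mathcal D_N$, the $\mathbf Z_k$ are i.i.d. Since $\sum_i e_i\mathbf x_i=\mathbf 0$, their mean is $\mathbf G=\operatorname{diag}(\mathbf A,\hat\sigma^2)$. By Assumption 2,

$$m:=\mathbf E^*\|\mathbf Z_1\|^{2+\delta}=\sum_{i=1}^N\frac{(\|\mathbf x_i\|^2+e_i^2)^{2+\delta}}{N^{2+\delta}\pi_i^{1+\delta}}=O_P(1). \tag{A.1}$$

Also $\|\mathbf G^{-1}\|=O_P(1)$, by (3) and because $N\hat\sigma^2/\sigma^2\sim\chi^2_{N-p}$ given any full rank design.

*The function.* On the convex open set of positive definite matrices of order $p+1$, define the smooth map

$$F(\mathbf H)=\begin{pmatrix}\mathbf B^{-1}\mathbf b\\ \sqrt{(c-\mathbf b^{\mathrm T}\mathbf B^{-1}\mathbf b)/B_{11}}\end{pmatrix},\qquad
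\mathbf H=\begin{bmatrix}\mathbf B&\mathbf b\\ \mathbf b^{\mathrm T}&c\end{bmatrix}.$$

Regressing $e$ instead of $y$ on $\mathbf x$ subtracts $\hat{\boldsymbol\beta}$ from the coefficients and leaves the residuals unchanged. At $\mathbf H=\widetilde{\mathbf G}$, this regression, with weights $1/(nN\pi_k^*)$, has coefficients $\mathbf B^{-1}\mathbf b$ and residual sum of squares $c-\mathbf b^{\mathrm T}\mathbf B^{-1}\mathbf b$. Because of the intercept, its total weight is $B_{11}$. Since $F(\mathbf G)=(\mathbf 0^{\mathrm T},\hat\sigma)^{\mathrm T}$, we get

$$\tilde{\boldsymbol\theta}-\hat{\boldsymbol\theta}=F(\widetilde{\mathbf G})-F(\mathbf G) \tag{A.2}$$

whenever both matrices are positive definite.

The off-diagonal block of $\mathbf G$ is zero and $A_{11}=1$. The derivative at $\mathbf G$ in a symmetric direction $\mathbf H$, partitioned as above, is therefore

$$F'(\mathbf G)\mathbf H=\begin{pmatrix}\mathbf A^{-1}\mathbf b\\ (c-\hat\sigma^2B_{11})/(2\hat\sigma)\end{pmatrix}.$$

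In particular, $F'(\mathbf G)\mathbf Z_1=\mathbf M^{-1}\boldsymbol\psi_1^*/(N\pi_1^*)$. This vector has mean $F'(\mathbf G)\mathbf G=\mathbf 0$, so

$$\operatorname{Cov}^*\{F'(\mathbf G)\mathbf Z_1\}=n\mathbf V. \tag{A.3}$$

*The limit.* Fix $C$. Let $\rho_n(C)$ be the supremum of the distance in (4) over all $N$, all datasets and all probabilities with $m\le C$ and $\|\mathbf G^{-1}\|\le C$. We claim that $\rho_n(C)\to0$.

If not, there is a nonrandom sequence of such datasets and probabilities, with $n\to\infty$, along which the distance stays away from zero. Since $m\le C$, we may pass to a subsequence on which $\mathbf G\to\mathbf G_0$ and $\operatorname{Cov}^*(\mathbf Z_1)\to\boldsymbol\Gamma$. The bound on $\mathbf G^{-1}$ makes $\mathbf G_0$ positive definite. Lyapunov's theorem gives $\sqrt n(\widetilde{\mathbf G}-\mathbf G)\to\mathbf W\sim N(\mathbf 0,\boldsymbol\Gamma)$ in distribution. In particular, $\widetilde{\mathbf G}\to\mathbf G_0$ in probability, so (A.2) holds with probability tending to one. By continuity of $F'$,

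$$\sqrt n(\tilde{\boldsymbol\theta}-\hat{\boldsymbol\theta})
=\left[\int_0^1F'\{\mathbf G+t(\widetilde{\mathbf G}-\mathbf G)\}\,dt\right]\sqrt n(\widetilde{\mathbf G}-\mathbf G)
\longrightarrow F'(\mathbf G_0)\mathbf W$$

in distribution. By (A.3), $n\mathbf V$ converges to the covariance of this centered Gaussian vector. The two laws in (4) thus have the same limit, a contradiction.

For random data, the distance in (4) exceeds $\rho_n(C)$ with probability at most $P(m>C)+P(\|\mathbf G^{-1}\|>C)$. Both $m$ and $\|\mathbf G^{-1}\|$ are $O_P(1)$. Letting $n,N\to\infty$ and then $C\to\infty$ proves (4). ∎

## Appendix B. Proof of Corollary 1

Applying a linear map $\mathbf L$ to two laws multiplies their distance $d$ by at most $\max(1,\|\mathbf L\|)$. Taking $\mathbf L=(n\mathbf V)^{-1/2}$ shows that (4) implies (5) whenever $\|(n\mathbf V)^{-1}\|=O_P(1)$. It remains to prove this bound for a random design.

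By (A.1), $\|\mathbf G\|\le m^{1/(2+\delta)}=O_P(1)$. Hence $\|\mathbf M\|=O_P(1)$ and $N^{-1}\sum_i\|\mathbf x_i\|^2=O_P(1)$. The strong law of large numbers then forces $\mathbf E\|\mathbf x_1\|^2<\infty$. For every unit vector $\mathbf u$, the Cauchy–Schwarz inequality gives a lower bound free of the probabilities:

$$\mathbf u^{\mathrm T}(n\mathbf V^c)\mathbf u\ge\Big(\frac1N\sum_{i=1}^N|\mathbf u^{\mathrm T}\boldsymbol\psi_i|\Big)^2. \tag{B.1}$$

The vectors $\boldsymbol\psi_i^0=(\varepsilon_i\mathbf x_i^{\mathrm T},\varepsilon_i^2-\sigma^2)^{\mathrm T}$ are i.i.d. and integrable. Given a full rank design, $\sum_i(e_i-\varepsilon_i)^2\sim\sigma^2\chi_p^2$. Together with $\hat\sigma^2\to\sigma^2$ in probability and the Cauchy–Schwarz inequality, this gives $N^{-1}\sum_i\|\boldsymbol\psi_i-\boldsymbol\psi_i^0\|=o_P(1)$. The average in (B.1) therefore converges in probability to $h(\mathbf u)=\mathbf E|\mathbf u^{\mathrm T}\boldsymbol\psi_1^0|$. The convergence is uniform on the unit sphere, because the averages have Lipschitz constants at most $N^{-1}\sum_i\|\boldsymbol\psi_i\|=O_P(1)$.

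Write $\mathbf u=(\mathbf a^{\mathrm T},b)^{\mathrm T}$. If $h(\mathbf u)=0$, then $b\varepsilon_1^2+(\mathbf a^{\mathrm T}\mathbf x_1)\varepsilon_1-b\sigma^2=0$ almost surely. Since $\varepsilon_1$ has a density given $\mathbf x_1$, this forces $b=0$ and $\mathbf a^{\mathrm T}\mathbf x_1=0$ almost surely, so $\mathbf u=\mathbf 0$. Thus the continuous function $h$ has a positive minimum on the sphere. By (B.1), $\|(n\mathbf V^c)^{-1}\|=O_P(1)$, and the same holds for $(n\mathbf V)^{-1}=\mathbf M(n\mathbf V^c)^{-1}\mathbf M$. ∎

## Appendix C. Proof of Theorem 2

We have $a_i=\|\mathbf M^{-1}\boldsymbol\psi_i\|/N$, which is positive because $\mathbf x_i\ne\mathbf 0$ and $\hat\sigma>0$. With $s=\sum_j a_j$,

$$n\operatorname{tr}(\mathbf V)=\sum_{i=1}^N\frac{a_i^2}{\pi_i}=s^2+\sum_{i=1}^N\frac{(a_i-s\pi_i)^2}{\pi_i}.$$

The last sum vanishes exactly when $\pi_i=a_i/s$ for all $i$. ∎

## Appendix D. Proof of Theorem 3

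Both $\mathbf M_G^{-1}\mathbf v$ and $\widehat{\mathbf M}_G^{-1}\mathbf v$ have length at most $K$. On the event $\|\mathbf T_2\widehat{\mathbf M}_G^{-1}\mathbf v\|\le(1+\epsilon)K$, both lengths in (6) lie in $[0,(1+\epsilon)K]$, which gives (6). The first inequality of (7) is then the triangle inequality. The second holds because $p=r_2\ge24\log3>4$.

It therefore suffices to show that $P(\|\mathbf T_2\mathbf u\|^2>1+\epsilon)\le\nu$ for a fixed unit vector $\mathbf u$. This tail bound is due to Achlioptas [1], and we include the standard proof by Gaussian averaging [cf. 3]. Since $3^{k-1}\le1\cdot3\cdots(2k-1)$, an entry $\xi$ of $\sqrt{r_2}\,\mathbf T_2$ satisfies

$$\mathbf E\exp(t\xi)=1+\sum_{k\ge1}\frac{3^{k-1}t^{2k}}{(2k)!}\le\exp(t^2/2).$$

By independence, each coordinate $Q$ of $\sqrt{r_2}\,\mathbf T_2\mathbf u$ satisfies the same upper bound. For an independent standard normal $g$ and $0<s<1/2$,

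$$\mathbf E\exp(sQ^2)=\mathbf E\exp(\sqrt{2s}\,gQ)\le\mathbf E\exp(sg^2)=(1-2s)^{-1/2}.$$

The $r_2$ coordinates are independent. Markov's inequality with $s=\epsilon/\{2(1+\epsilon)\}$ now gives

$$P(\|\mathbf T_2\mathbf u\|^2>1+\epsilon)\le\{(1+\epsilon)\exp(-\epsilon)\}^{r_2/2}\le\exp(-r_2\epsilon^2/6)\le\nu,$$

where we used $\log(1+\epsilon)\le\epsilon-\epsilon^2/3$ for $0<\epsilon\le1/2$. ∎
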